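\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Sample Sizes for Learning Identifiable Effects in Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a data processing inequality for causal identification with hidden confounders. If the treated variables lie in $\ell$ confounded components whose cells have probability at least $\alpha$, identification multiplies Kullback--Leibler divergences by at most $\alpha^{-\ell}$, whatever the graph. Hence the known ill-conditioning of identification does not amplify sampling noise. We deduce confidence intervals for every identifiable effect, and we determine, up to a universal constant, the sample complexity of learning interventional distributions on large graphs.
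\end{abstract}

{\bf keywords:} Causal Identification, Sample Complexity, Data Processing Inequality

\section{Introduction}
Decisions in medicine, economics and public policy often rest on the effect of an action that cannot be tried in a controlled experiment. This effect has to be learned from passive observations, in which some common causes are not recorded. When the causal graph is known, it is well understood which effects are determined by the law of the observations. The algorithm of Tian and Pearl \cite{TP02,TP03} returns a formula for the effect, and it succeeds whenever the effect is identifiable \cite{HV06,SP06}. Asymptotically normal estimators are available for all these effects, see for instance \cite{JTB21}.
\vskip .1in
Much less is known about the amount of data that they require. The formulas are nested ratios of sums, and errors can be magnified at each level. Schulman and Srivastava \cite{SS16} showed that the condition number can be $\Omega(\exp(n^{0.49}))$ with $n$ observed variables. Upper bounds for small confounded components are given in \cite{GKSS21}. The perturbation used in \cite{SS16} is adversarial, which led \cite{SLG19} to ask how prevalent such instability is and to study the question in linear models. Finite sample guarantees were obtained by Bhattacharyya et al., first for one treated variable \cite{BGKMV20} and then for $\ell$ of them \cite{BGKRV21}. Consider variables with $q$ values, in-degree $d$, confounded components of size $k$ and a positivity level $\alpha$. Theorem 3.3 of \cite{BGKRV21} learns the interventional law of all untreated variables, within $\eps$ in total variation, from
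\begin{equation}\label{eq:old}
\widetilde O\left(\frac{n\,q^{2k\ell+kd+d}}{\alpha^{k\ell}\eps^2}+\frac{(3k)^{2(k+3)}q^{2k\ell}}{\alpha^2\eps^2}\right)
\end{equation}
observations. The second term pays for the propagation of errors through the formula. In the lower bound of \cite{BGKMV20}, $\alpha$ appears only to the first power. Improving the dependence on $d,k,\ell,\alpha$ and $q$ is stated as an open problem in \cite{BGKRV21}.
\vskip .1in
The purpose of this paper is to settle this problem. For $d\geq2$, $\eps$ below a universal constant and $n$ large enough, we show that the sample complexity is, up to a universal constant,
\[
\frac{n\,\big((q-1)q^d+1\big)^k}{k\,\alpha^{\ell}\,\eps^2}.
\]
The upper bound holds for all values of the parameters and for every identifiable effect. Its main ingredient is an inequality showing that the depth of the formula costs nothing when errors are measured by the Kullback--Leibler divergence. To prove it, we average the divergences between suitably censored observations, and we show that no step of the identification algorithm can increase this average.

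\section{Identifying causal effects using conditional tables}\label{s:model}
The observed variables $\xi=(\xi_v)_{v\in V}$, $V=\{1,\dots,n\}$, take their values in $\Sigma=\{0,\dots,q-1\}$, $q\geq2$. A known graph $G$ on $V$ has bidirected edges, and directed edges $u\to v$ with $u<v$. We write $\pa(v)$ for the parents of $v$. A \emph{model} on $G$ attaches independent hidden variables to the vertices and to the bidirected edges, and sets $\xi_v=f_v(\xi_{\pa(v)},U_v)$. Here $U_v$ collects the hidden variables of $v$ and of its edges. We denote by $P$ the law of $\xi$, and by $P(z_S)$ the probability that $\xi_S=z_S$. For disjoint nonempty sets $X,Y\subset V$, $P_x$ is the law obtained when the equations of $X$ are replaced by constants $x$. Its marginal $P_x^Y$ on $Y$ has to be learned from $N$ independent draws from $P$.

For $S\subset V$, let $G[S]$ be the induced graph, and let $S_{<v}$ and $S_{\leq v}$ be the initial segments of $S$. The \emph{components} of $G[S]$ are the connected components of its bidirected edges, also known as c-components. A set $A\subset S$ is \emph{ancestral} in $G[S]$ if $\pa(v)\cap S\subset A$ for all $v\in A$. Following \cite{TP02,TP03}, set
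\[
Q[S](z)=\mathbb P\big(f_v(z_{\pa(v)},U_v)=z_v\ \text{for all } v\in S\big).
\]
Then $P=Q[V]$ and $P_x(z)=\one_{z_X=x}\,Q[V\setminus X](z)$. Moreover,
\begin{align}
Q[A]&=\textstyle\sum_{z_{S\setminus A}}Q[S]&&\text{if $A$ is ancestral in $G[S]$},\label{eq:anc}\\
Q[S]&=Q[T]\,Q[S\setminus T]&&\text{if no bidirected edge joins $T\subset S$ to $S\setminus T$}.\label{eq:fac}
\end{align}

For a component $C$ of $G$, let $Z_C$ consist of $C$ and of the parents of its vertices. For $v\in C$, put $B_v=(Z_C)_{<v}$. A \emph{table} for $v$ is a family of laws $g_v(\cdot\,|z_{B_v})$ on $\Sigma$. Any system of tables $g=(g_v)_{v\in V}$ defines a law $P^g(z)=\prod_v g_v(z_v|z_{B_v})$. The tables of the model are $p_v=Q[C_{\leq v}]/Q[C_{<v}]$, with an arbitrary choice where the denominator vanishes. They satisfy $\prod_{v\in C}p_v=Q[C]$. Hence $P=P^p$, and $p_v$ is the conditional law of $\xi_v$ given $\xi_{B_v}$. Our results involve the three following notions.

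\begin{itemize}
\item \emph{Identifiability.} Let $D$ be the set of ancestors of $Y$ in $G[V\setminus X]$, with $Y$ included. The effect is identifiable if it is determined by $P$ among models with positive observed law. By \cite{TP03,HV06,SP06}, this is equivalent to the following condition, which is all that we use. Each component $S$ of $G[D]$ is reached from the component $C\supset S$ of $G$ by a chain
\begin{equation}\label{eq:chain}
C=S_0\supset S_1\supset\dots\supset S_J=S,
\end{equation}
in which $S_{j+1}$ is either a component of $G[S_j]$ or ancestral in $G[S_j]$.

\item \emph{Positivity.} Let $C_1,\dots,C_\ell$ be the components of $G$ that meet $X$, so that $\ell\leq|X|$, and let $\mathcal C$ be their union. The model is \emph{$\alpha$-positive} if
\[
P(z_{Z_{C_i}})\geq\alpha>0\qquad\text{for all $z$ and all $i\leq\ell$}.
\]
This is the strong positivity assumption of \cite{BGKMV20,BGKRV21}. It forces $\alpha\leq1/q$, and it does not require $P$ to be positive. The event $\{\xi_{Z_C}=z_{Z_C}\}$ implies the event defining $Q[C](z)$. Therefore
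\begin{equation}\label{eq:Qalpha}
Q[C_i]\geq\alpha,
\end{equation}
and the tables $p_v$, $v\in\mathcal C$, are positive.

\item \emph{The plug-in map.} Let $(g_v)_{v\in S}$ be positive tables, with $S\subset C$. When the coordinates in $Z_C\setminus S$ are fixed, $K=\prod_{v\in S}g_v$ is a law on $\Sigma^S$. \emph{Restriction} to $T\subset S$ keeps the tables of $T$ and discards the others. \emph{Marginalization} to $A\subset S$ returns the successive conditional laws of the marginal of $K$ on $\Sigma^A$. These are again positive tables, since the law of the coordinates up to $v$ involves only the tables up to $v$.

Start from a system $g$ which is positive on $\mathcal C$. For each component $S\subset\mathcal C$ of $G[D]$, follow a fixed chain \eqref{eq:chain}, restricting at component steps and marginalizing at ancestral steps. This gives a table $r_v$ for each $v\in\mathcal C\cap D$. Extend $x$ in a fixed arbitrary way to a value $x^*$ on $X^*=\mathcal C\setminus D\supset X$. Let $r_v$ be the point mass at $x_v^*$ for $v\in X^*$, and let $r_v=g_v$ for $v\notin\mathcal C$. We set $\Phi(g)=P^r$, and we write $\Phi^Y(g)$ for its marginal on $Y$.
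\end{itemize}

The map $\Phi^Y$ is the identification algorithm written in terms of tables. Indeed, by \eqref{eq:anc} and \eqref{eq:fac}, each step turns the successive conditional laws of $Q[S_j]$ into those of $Q[S_{j+1}]$. Using \eqref{eq:fac} once more, we get $\Phi(p)=P_{x^*}$. All the parents of $D$ belong to $D\cup X$, so intervening on $X^*\setminus X$ does not affect $Y$. Thus $\Phi^Y(p)=P_x^Y$.

\section{Bounding estimation errors and sample sizes}
We first compare the error made on the interventional law with the error made on the observed law. All proofs are given in the Appendix.

\begin{theo}[Data processing inequality for identification]\label{th:dpi}
Assume that the effect is identifiable and that the model is $\alpha$-positive. For every system of tables $p'$ which is positive on $\mathcal C$,
\begin{equation}\label{eq:dpi}
\KL\big(P_x^Y\,\|\,\Phi^Y(p')\big)\leq\alpha^{-\ell}\,\KL\big(P\,\|\,P^{p'}\big).
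\end{equation}
In particular, any other model on $G$, with laws $P'$ and $P'_x$, satisfies
\[
\KL\big(P_x^Y\,\|\,P_x'^{\,Y}\big)\leq\alpha^{-\ell}\,\KL(P\,\|\,P').
\]
\end{theo}

The factor does not depend on the number of variables, the degrees, the sizes of the components or the lengths of the chains. The tables $p'$ need not be close to $p$, and they need not come from a model on $G$. The factor cannot be lowered, since equality holds for the models built in the proof of Theorem~\ref{th:lower}.
\vskip .1in
Letting $p'$ tend to $p$ bounds the variance given by the Delta method, without computing the gradient of $\Phi$. Let $\hat p$ be the tables of empirical conditional frequencies. For a nonempty proper subset $\mathcal E$ of $\Sigma^Y$, put $\psi=P_x^Y(\mathcal E)$ and $\hat\psi=\Phi^Y(\hat p)(\mathcal E)$.

\begin{theo}[Asymptotic variance of the plug-in estimator]\label{th:clt}
Under the assumptions of Theorem~\ref{th:dpi}, suppose that $P_{\min}=\min_zP(z)>0$. Then $\hat\psi$ is defined with probability tending to one, and $\sqrt N(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,\sigma^2)$ as $N\to\infty$, where
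\[
\sigma^2\leq\frac{\psi(1-\psi)}{\alpha^\ell}\qquad\text{and}\qquad\frac{\sigma^2}{\psi^2}\leq\frac{12}{P_{\min}}.
\]
\end{theo}

By the first bound, $N$ passive observations are asymptotically worth at least $\alpha^\ell N$ runs of the experiment. If $z_{1-\delta/2}$ denotes the standard normal quantile, then
\begin{equation}\label{eq:ci}
\hat\psi\pm z_{1-\delta/2}\sqrt{\frac{\hat\psi(1-\hat\psi)}{\alpha^\ell N}}
\end{equation}
has asymptotic coverage at least $1-\delta$. By Slutsky's lemma, $\alpha$ may be replaced by the smallest empirical frequency of a cell of $Z_{C_1},\dots,Z_{C_\ell}$.
\vskip .1in
We turn to finite samples. From now on every vertex has at most $d$ parents, every component has at most $k$ vertices, and
\[
b=(q-1)q^d+1.
\]

\begin{theo}\label{th:upper}
There are positive tables $\bar p$, computed from $G$ and the sample alone, such that for every identifiable effect, every $\alpha$-positive model and every $N$,
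\[
\E\,\KL\big(P_x^Y\,\|\,\Phi^Y(\bar p)\big)\leq\frac{\sum_C(b^{|C|}-1)}{\alpha^\ell(N+1)}\leq\frac{n\,b^k}{k\,\alpha^\ell(N+1)},
\]
where the sum runs over the components of $G$. The tables obtained by adding one to every count satisfy the same bounds with $q^{d+1}$ in place of $b$.
\end{theo}

The tables $\bar p$ are defined by integrals over polytopes. The add-one tables lose at most a factor $(q/(q-1))^k$ in the last bound and are cheap to compute. They need one pass over the data, after which $\Phi$ takes $n\,q^{k(d+1)}\mathrm{poly}(k,d)$ arithmetic operations. The output is a Bayesian network, which can be sampled and whose joint probabilities can be evaluated.

Let $N^*=N^*(n,d,k,q,\ell,\alpha,\eps)$ be the smallest sample size with the following property. For every graph and identifiable effect with these parameters, some estimator is within $\eps$ of $P_x^Y$ in total variation with probability at least $2/3$, in every $\alpha$-positive model.

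\begin{theo}\label{th:lower}
Let $q,d\geq2$, $k,\ell\geq1$, $0<\alpha\leq1/q$, $0<\eps\leq1/300$ and $n\geq4\ell+b^{11k^2}$. Then
\[
2\cdot10^{-5}\,\frac{n\,b^k}{k\,\alpha^\ell\eps^2}\leq N^*\leq\frac32\,\frac{n\,b^k}{k\,\alpha^\ell\eps^2}.
\]
The upper bound needs no restriction on $n$, $d$ or $\eps$. The lower bound already holds with $|X|=\ell$ and $Y=V\setminus X$, which is the setting of \cite{BGKRV21}.
\end{theo}

\section{Using the bounds on some causal graphs}
We first consider the napkin graph on four binary variables, with edges $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Here $\ell=1$, and the chain $\{W,X,Y\}\supset\{X,Y\}\supset\{Y\}$ gives the table
\[
\frac{\sum_wP(w)P(x,y|w,r)}{\sum_wP(w)P(x|w,r)}
\]
for $Y$. If the sixteen cells have probability at least $0.02$ and $N=10^5$, the $95\%$ interval \eqref{eq:ci} has half-width at most $0.022$. The same figure holds for any graph with these values of $\alpha$ and $\ell$.
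\vskip .1in
The second example is the family of \cite{SS16}, where an adversarial perturbation of $P$ makes the output lose $\Omega(n^{0.49})$ bits of relative accuracy. Sampling errors behave differently. The empirical frequency of the rarest cell has relative variance $(1-P_{\min})/(NP_{\min})\geq3/(4NP_{\min})$, because $P_{\min}\leq1/4$. By Theorem~\ref{th:clt}, the asymptotic relative standard error of $\hat\psi$ is at most four times that of this frequency. In this sense at most two bits are lost, on these graphs and on all others. The sample size needed to estimate the rarest cell remains exponential in $n$.
\vskip .1in
For a third example, take $q=d=2$, $k=5$, $\ell=1$ and $\alpha=0.01$. Without its constants and logarithms, the first term of \eqref{eq:old} is about $4\cdot10^{16}\,n/\eps^2$. Our bounds, with constants included, are below $10^5\,n/\eps^2$ for $\bar p$ and below $10^6\,n/\eps^2$ for the add-one tables.

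\section{Conclusions}
Under strong positivity, learning an identifiable effect reduces to learning the tables of the observed law in Kullback--Leibler divergence, at the price of the sharp factor $\alpha^{-\ell}$. This gives conservative confidence intervals of the same form for every graph, and the optimal dependence of the sample size on all the parameters of \cite{BGKRV21}. Our matching lower bound does not cover in-degree one, nor graphs with few vertices compared with the size of their components.

\section{Appendix}
We use the chain rule $\KL(P^g\|P^{g'})=\sum_v\E_{P^g}\KL(g_v\|g'_v)$, in which both tables are evaluated at the random value of the coordinates in $B_v$. Given $p'$, put
\[
\Delta_v=\E_P\KL(p_v\|p'_v),\qquad\Delta_C=\sum_{v\in C}\Delta_v,\qquad\beta_v=\min_zP(z_{B_v\cup\{v\}}).
\]

\begin{lemma}\label{lem:key}
Let $C$ be a component of $G$ such that the marginal of $P$ on $Z_C$ is positive, and let $p'$ be positive on $C$. Apply the same finite sequence of restrictions and marginalizations to $(p_v)_{v\in C}$ and to $(p'_v)_{v\in C}$. Call the results $(g_v)_{v\in S}$ and $(g'_v)_{v\in S}$. Then, for all $v\in S$ and all $z$,
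\[
\KL\big(g_v(\cdot\,|z_{B_v})\,\|\,g'_v(\cdot\,|z_{B_v})\big)\leq\frac{\Delta_C}{\beta_v}\,\min_{c\in\Sigma}g_v(c\,|z_{B_v}).
\]
\end{lemma}

\begin{proof}
Write $Z=Z_C$, $K_{<v}=\prod_{u\in S_{<v}}g_u$ and $K_{\leq v}=K_{<v}\,g_v$. We show by induction on the number of operations that there are positive weights $w_v(z_{B_v})$, $v\in S$, with three properties:
\begin{itemize}
\item[(i)] $w_u\geq w_v$ at every $z$, whenever $u<v$;
\item[(ii)] $w_vK_{\leq v}\geq\beta_v$ at every $z$;
\item[(iii)] for every fixed value of $z_{Z\setminus S}$,
\[
\Lambda:=\sum_{v\in S}\ \sum_{z_{S_{<v}}}w_v\,K_{<v}\,\KL(g_v\|g'_v)\leq\Delta_C.
\]
\end{itemize}
This proves the lemma. Indeed, keeping one term in (iii) gives $w_vK_{<v}\KL(g_v\|g'_v)\leq\Delta_C$, while (ii) gives $w_vK_{<v}\geq\beta_v/\min_cg_v(c\,|z_{B_v})$.

\emph{Initialization.} For $S=C$, take
\[
w_v=\prod_{u\in(Z\setminus C)_{<v}}P(z_u\,|\,z_{Z_{<u}}).
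\]
Property (i) is clear. Since $p_u=P(z_u|z_{Z_{<u}})$ for $u\in C$, we have $w_vK_{<v}=P(z_{B_v})$ and $w_vK_{\leq v}=P(z_{B_v\cup\{v\}})$. This gives (ii). It also shows that $\Lambda$ consists of some of the nonnegative terms of $\Delta_C$, which gives (iii).

\emph{Restriction to $T$.} We mark the new objects with a tilde. For $v\in T$, take
\[
\tilde w_v=w_v\prod_{u\in(S\setminus T)_{<v}}g_u .
\]
Property (i) is kept because $g_u\leq1$. We have $\tilde w_v\tilde K_{<v}=w_vK_{<v}$ and $\tilde w_v\tilde K_{\leq v}=w_vK_{\leq v}$, and the tables of $T$ are unchanged. So (ii) is kept, and $\tilde\Lambda$ consists of some of the terms of $\Lambda$.

\emph{Marginalization to $A$.} For $v\in A$, take
\[
\tilde w_v=\min_{z_{S\setminus A}}w_v .
\]
Property (i) passes to the minima. Since $\tilde K_{\leq v}$ is a marginal of $K_{\leq v}$, we have $\tilde K_{\leq v}\geq K_{\leq v}$ for every value of $z_{S\setminus A}$. Choosing a value which attains the minimum gives (ii).

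For (iii), fix $z_{Z\setminus S}$. The new tables and weights do not depend on $z_{S\setminus A}$. Let $K$ and $K'$ be the laws on $\Sigma^S$ defined by $g$ and $g'$. For $\lambda>0$, define the censored observation $O^\lambda=(O^\lambda_v)_{v\in S}$ of $z_S$ by
\[
O^\lambda_v=z_v\ \text{ if } w_v>\lambda,\qquad O^\lambda_v=\ast\ \text{ otherwise}.
\]
The entries before $v$ determine whether the entry $v$ is censored. Indeed, if one of them is $\ast$, then $O_v^\lambda=\ast$ by (i). If none is, they reveal $z_{S_{<v}}$ and hence $w_v$. Given the previous entries, $O_v^\lambda$ is thus either equal to $\ast$ under both laws, or distributed as $g_v$ under $K$ and as $g'_v$ under $K'$. By the chain rule, the divergence between the two laws of $O^\lambda$ is
\[
\mathcal D(\lambda)=\sum_{v\in S}\ \sum_{z_{S_{<v}}}\one_{w_v>\lambda}\,K_{<v}\,\KL(g_v\|g'_v),\qquad\text{so that}\qquad\Lambda=\int_0^\infty\mathcal D(\lambda)\,d\lambda .
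\]
Define $\tilde O^\lambda$ from $z_A$ and $\tilde w$ in the same way. Under $K$ and $K'$, the successive conditional laws of $z_A$ are the new tables. Hence $\tilde\Lambda=\int_0^\infty\tilde{\mathcal D}(\lambda)\,d\lambda$, where $\tilde{\mathcal D}(\lambda)$ is the divergence between the two laws of $\tilde O^\lambda$.

Now $\tilde O^\lambda$ is a function of $O^\lambda$. To compute it, go through $A$ in increasing order. The entries already computed tell whether $\tilde w_v>\lambda$. If not, the new entry is $\ast$. If so, then $w_v\geq\tilde w_v>\lambda$, and $z_v$ can be read in $O^\lambda$. The usual data processing inequality gives $\tilde{\mathcal D}(\lambda)\leq\mathcal D(\lambda)$. Integrating, $\tilde\Lambda\leq\Lambda\leq\Delta_C$.
\end{proof}

\noindent Proof of Theorem~\ref{th:dpi}
\begin{proof}
Write $\Phi(p)=P^r$ and $\Phi(p')=P^{r'}$. We bound the terms $\E_{P^r}\KL(r_v\|r'_v)$ of the chain rule. They vanish for $v\in X^*$.

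For $v\notin\mathcal C$ we change the measure, as in \cite{BGKMV20,BGKRV21}, but we use \eqref{eq:Qalpha} instead of bounding each table separately:
\[
P^r\leq\prod_{u\notin\mathcal C}p_u=\frac{P}{\prod_{i\leq\ell}Q[C_i]}\leq\alpha^{-\ell}P.
\]
Since $r_v=p_v$ and $r'_v=p'_v$, the term of $v$ is at most $\alpha^{-\ell}\Delta_v$.

Finally, let $v\in C_i\cap D$ be followed by exactly $j$ vertices of $C_i$. Then $P(z_{B_v\cup\{v\}})$ is a sum over at least $q^j$ cells of $Z_{C_i}$, so $\beta_v\geq\alpha q^j$. The smallest mass of a law on $\Sigma$ is at most $1/q$. By Lemma~\ref{lem:key}, the terms of $C_i\cap D$ add up to at most
\[
\frac{\Delta_{C_i}}{\alpha}\sum_{j\geq0}q^{-j-1}=\frac{\Delta_{C_i}}{\alpha(q-1)}\leq\alpha^{-\ell}\Delta_{C_i}.
\]
Altogether, $\KL(P^r\|P^{r'})\leq\alpha^{-\ell}\sum_v\Delta_v=\alpha^{-\ell}\KL(P\|P^{p'})$. Taking marginals on $Y$ gives \eqref{eq:dpi}.

For the second claim we may assume that $\KL(P\|P')<\infty$. Then $P'$ has a positive marginal on each $Z_{C_i}$. The tables $p'$ of the second model are thus positive on $\mathcal C$, and $\Phi^Y(p')=P_x'^{\,Y}$.
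\end{proof}

\noindent Proof of Theorem~\ref{th:clt}
\begin{proof}
Let $\xi^1,\dots,\xi^N$ be the sample. All the cells are observed with probability tending to one. For a value $z$ on $B_v$,
\[
\sqrt N\big(\hat p_v(c|z)-p_v(c|z)\big)=\frac1{\sqrt N}\sum_{i=1}^N\frac{\one_{\xi^i_{B_v}=z}\big(\one_{\xi^i_v=c}-p_v(c|z)\big)}{P(z)}+o_P(1).
\]
The summands for different $v$ are martingale differences along $V$. Those for the same $v$ and different $z$ have disjoint supports. Hence the rows of $\sqrt N(\hat p-p)$ converge jointly to independent centered Gaussian vectors, with covariances $(\mathrm{diag}(p_v)-p_vp_v^{T})/P(z)$. This limit is the standard Gaussian vector for the quadratic form
\[
I(h)=\sum_v\sum_zP(z)\sum_c\frac{h_v(c|z)^2}{p_v(c|z)}
\]
on the space of arrays $h$ whose rows sum to zero. The map $\Phi$ is smooth on positive tables. Let a dot denote the derivative along $p+th$ at $t=0$. The Delta method \cite{vdV98} gives asymptotic normality, with $\sigma^2=\sup_{h\neq0}\dot\psi^2/I(h)$.

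We have $\KL(P\|P^{p+th})=t^2I(h)/2+o(t^2)$. With $p'=p+th$, the left side of \eqref{eq:dpi} is at least the divergence between the two laws of $\one_{\mathcal E}$. The latter equals $t^2\dot\psi^2/(2\psi(1-\psi))+o(t^2)$. Letting $t\to0$ gives the first bound.

Lemma~\ref{lem:key} applies to $r_v$ for every $v\notin X^*$, with no operation when $v\notin\mathcal C$. Expanding it in the same way gives, in every row,
\[
\sum_c\frac{\dot r_v(c)^2}{r_v(c)}\leq\frac{I(h)}{\beta_v}\min_cr_v(c),\qquad\text{hence}\qquad\max_c\left|\frac{\dot r_v(c)}{r_v(c)}\right|\leq\sqrt{\frac{I(h)}{\beta_v}}.
\]
Moreover $\beta_v\geq q^{n-v}P_{\min}$. Since $\psi$ is a sum of products $\prod_{v\notin X^*}r_v$,
\[
\frac{|\dot\psi|}{\psi}\leq\sum_{v=1}^n\sqrt{\frac{I(h)}{q^{n-v}P_{\min}}}\leq(2+\sqrt2)\sqrt{\frac{I(h)}{P_{\min}}}.
\]
The second bound follows from $(2+\sqrt2)^2<12$.
\end{proof}

The next lemma extends the classical risk bound for Laplace's add-one rule to any convex set. The estimator is the uniform mixture of Cover \cite{Cov91}, and shrinking the set towards the target is the device of Blum and Kalai \cite{BK99}. We use an infinitesimal shrinkage together with a leave-one-out argument, in the manner of \cite{FW02}, which avoids a logarithmic factor.

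\begin{lemma}\label{lem:laplace}
Let $\Theta$ be a compact convex set of nonnegative functions on a finite set. Assume that it has dimension $s$ and contains a positive function. Let $\xi^1,\dots,\xi^{N+1}$ be i.i.d.\ points of the finite set, and put
\[
\bar\theta=\frac{\int_\Theta\theta\,\prod_{i\leq N}\theta(\xi^i)\,d\theta}{\int_\Theta\prod_{i\leq N}\theta(\xi^i)\,d\theta},
\]
where $d\theta$ is Lebesgue measure on the affine hull of $\Theta$. Then $\bar\theta$ is a positive element of $\Theta$, and for every $\theta^*\in\Theta$,
\[
\E\,\frac{\theta^*(\xi^{N+1})}{\bar\theta(\xi^{N+1})}\leq1+\frac s{N+1}.
\]
\end{lemma}

\begin{proof}
Every function in the relative interior of $\Theta$ is positive, which gives the first claim. Let $L(\theta)=\prod_{i\leq N+1}\theta(\xi^i)$, and let $L_i$ be this product without its $i$th factor. For $0\leq t<1$, the map $\theta\mapsto(1-t)\theta+t\theta^*$ sends $\Theta$ injectively into itself. Thus
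\[
(1-t)^s\int_\Theta L\big((1-t)\theta+t\theta^*\big)\,d\theta\leq\int_\Theta L .
\]
The left side is a polynomial in $t$, and equality holds at $t=0$. Its derivative at $0$ is therefore nonpositive, which reads
\[
\sum_{i=1}^{N+1}\theta^*(\xi^i)\,\frac{\int_\Theta L_i}{\int_\Theta L}\leq N+1+s.
\]
The last summand is $\theta^*(\xi^{N+1})/\bar\theta(\xi^{N+1})$, and all the summands have the same expectation.
\end{proof}

\noindent Proof of Theorem~\ref{th:upper}
\begin{proof}
Fix a component $C$. Consider the functions $z\mapsto\prod_{v\in C}\one\{a_v(z_{\pa(v)})=z_v\}$ on $\Sigma^{Z_C}$, where the $a_v$ range over all deterministic maps. Let $\Theta_C$ be the set of nonnegative functions in their affine hull. It contains $Q[C]$ and the constant $q^{-|C|}$, since both are mixtures of these generators.

The generators satisfy two affine conditions, which therefore hold on $\Theta_C$. First, $\sum_{z_C}\theta=1$. Second, for $v\in C$, the sum $\theta_{\leq v}$ of $\theta$ over the coordinates of $C$ after $v$ depends only on $z_{B_v\cup\{v\}}$. Hence $\Theta_C$ is compact, and any positive $\theta\in\Theta_C$ is the product of the positive tables $\theta_{\leq v}/\sum_{z_v}\theta_{\leq v}$, $v\in C$.

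We count dimensions as for Bell polytopes \cite{Pir05}. The factor of $v$ in a generator is a function of $(z_v,z_{\pa(v)})$ whose sum over $z_v$ is constant. Such functions form a vector space of dimension $(q-1)q^{|\pa(v)|}+1\leq b$. So the generators span a space of dimension at most $b^{|C|}$. Their affine hull does not contain $0$, whence $\dim\Theta_C\leq b^{|C|}-1$.

Let $\bar\theta_C$ be the estimator of Lemma~\ref{lem:laplace} on $\Theta_C$, and let $(\bar p_v)_{v\in C}$ be its tables. With a fresh draw $\xi$ from $P$, Jensen's inequality and the lemma give
\[
\E\,\KL(P\|P^{\bar p})=\sum_C\E\log\frac{Q[C](\xi)}{\bar\theta_C(\xi)}\leq\sum_C\frac{b^{|C|}-1}{N+1}.
\]
Since $(b^j-1)/j$ increases with $j$, we have $\sum_C(b^{|C|}-1)\leq nb^k/k$. Theorem~\ref{th:dpi} yields the first claim.

For the second one, apply the lemma to the set of all tables for $v$. It is a product of simplices, of dimension $(q-1)q^{|B_v|}$, and the corresponding estimator is the add-one table. The integers $|B_v|$, $v\in C$, are distinct and smaller than $|Z_C|$. So these dimensions add up over $C$ to at most $q^{|Z_C|}-1\leq q^{(d+1)|C|}-1$, and we conclude as before.
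\end{proof}

The lower bound needs many models on a single component. A \emph{block} is a set of $k$ vertices joined by all possible bidirected edges and by no directed edge. Its $v$th vertex has value $c_v\in\Sigma$ and has $d$ parents, with value $u_v\in\Sigma^d$. The $kd$ parents are distinct. Consider the $b-1$ functions
\[
\varphi_{(a,u)}(c_v,u_v)=(\one_{c_v=a}-\one_{c_v=0})\,\one_{u_v=u},\qquad a\in\Sigma\setminus\{0\},\ u\in\Sigma^d .
\]
A multi-index $j=(j_v)_{v\in A}$ chooses one of them for each vertex of a nonempty set $A\subset\{1,\dots,k\}$, called its support. We put $\varphi_j=\prod_{v\in A}\varphi_{j_v}(c_v,u_v)$. These products form a basis of a space $H$ of dimension $b^k-1$. Every $h\in H$ satisfies $\sum_ch(c,u)=0$ for all $u$.

Evans \cite{Eva18} proved that hidden variable models have the full dimension allowed by their equality constraints. The next lemma is a quantitative version of this fact for a block.

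\begin{lemma}\label{lem:block}
If $h\in H$ and $\|h\|_\infty\leq\eta:=(2k)^{-k}b^{-k^2}$, there are mechanisms on the block whose factor $Q$ equals $q^{-k}(1+h)$.
\end{lemma}

\begin{proof}
Write $h=\sum_jh_j\varphi_j$. For one vertex, the coefficients of a function in the basis $\{1,\varphi_{(a,u)}\}$ are its mean, and its value at $(a,u)$ minus its mean. Each is an integral against a signed measure of total variation at most $2$. Taking tensor products gives $|h_j|\leq2^k\eta\leq1$.

For $j$ with support $A$, let $j|B$ be its restriction to $B\subset A$. With $\pi$ ranging over the partitions of $A$, define
\[
\gamma_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}h_{j|B},\qquad\text{so that}\qquad h_j=\sum_\pi\prod_{B\in\pi}\gamma_{j|B}
\]
by the inversion formula between moments and cumulants. The set $A$ has at most $k^k$ ordered partitions, so $|\gamma_j|\leq k^k2^k\eta=b^{-k^2}$. We can thus write $\gamma_j=\prod_{v\in A}t_{j,v}$ with $|t_{j,v}|\leq b^{-k}$.

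For each $j$, join the vertices of its support by a path, and put a fresh independent uniform sign on each edge of this path. The hidden variable of a bidirected edge is the list of all its signs. Let $\zeta_{j,v}$ be the product of the signs of $j$ on the edges at $v$, an empty product being $1$. Given the signs and $u_v$, vertex $v$ uses its own noise to draw $c_v$ with probability
\[
\frac1q\Big(1+\sum_{j:\,v\in\mathrm{supp}(j)}t_{j,v}\,\zeta_{j,v}\,\varphi_{j_v}(c_v,u_v)\Big).
\]
The sum has fewer than $b^k$ terms, each of modulus at most $b^{-k}$, so this is a law on $\Sigma$.

Expand the product of these $k$ expressions. In each term, every vertex selects either $1$ or a multi-index. Suppose that the vertices selecting $j$ form a nonempty proper subset of its support. Then some edge of the path of $j$ has exactly one end in this subset, and the term has mean zero. The remaining terms correspond to families of multi-indices with disjoint supports, and their signs cancel. After averaging over the signs, the coefficient of $\varphi_j$ is thus $q^{-k}\sum_\pi\prod_{B\in\pi}\gamma_{j|B}=q^{-k}h_j$, and the constant term is $q^{-k}$.
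\end{proof}

\noindent Proof of Theorem~\ref{th:lower}
\begin{proof}
By the inequalities of Pinsker and Markov, the estimator of Theorem~\ref{th:upper} has total variation error above $\eps$ with probability at most $nb^k/(2k\alpha^\ell\eps^2(N+1))$. This gives the upper bound. We prove the lower bound in four steps.

\emph{The graph.} The treated vertices $X_1,\dots,X_\ell$ are independent roots with no bidirected edge. Each equals $1$ with probability $\alpha$, and takes each other value with probability $(1-\alpha)/(q-1)\geq\alpha$. We take $x=(1,\dots,1)$ and $Y=V\setminus X$. The effect is then identifiable and all the models below are $\alpha$-positive.

Add the vertices $R_1=\one_{X_1=1}$ and $R_i=\one_{R_{i-1}=1}\one_{X_i=1}$ for $2\leq i\leq\ell$. Thus $R_\ell=1$ with probability $\alpha^\ell$ under $P$, and with probability one under $P_x$. Then add $\lfloor(n-2\ell)/(2kd)\rfloor$ \emph{groups}. A group has $kd$ inputs, and $d$ blocks which all have these inputs as parents. Each input has the single parent $R_\ell$. It is drawn uniformly and independently if $R_\ell=1$, and equals $0$ otherwise. Any remaining vertices are isolated and constant. The in-degree is at most $d$, and the components have size at most $k$.

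Let $m$ be the total number of blocks. Since $n\geq4\ell+4kd$, we have $m\geq n/(4k)$. From $b\geq5$, $d\leq b$ and $2k\leq b^k$ we get $16kd^2b^{2k}\eta^{-2}\leq b^{11k^2}\leq n$. Hence
\begin{equation}\label{eq:m}
\sqrt m\geq2d\,b^k/\eta .
\end{equation}

\emph{The models.} Norms are taken with respect to the uniform law on the inputs and the blocks. Let $H_0$ be the space of $h\in H$ that vanish when all the inputs are $0$. This imposes at most $q^k-1$ independent linear conditions. As $b\geq2q$, the dimension $s$ of $H_0$ satisfies $s\geq b^k-q^k\geq b^k/2$. Let $e_1,\dots,e_s$ be an orthonormal basis of $H_0$. Put $M=ms$ and $\tau=16\eps<1/16$. For $\omega\in\{-1,1\}^{m\times s}$ and $a\leq m$, set
\[
h^\omega_a=\frac{\tau}{\sqrt M}\sum_{i=1}^s\omega_{ai}\,e_i .
\]
Then $\|h_a^\omega\|_2=\tau/\sqrt m$. This function lives on a set with $q^{k(d+1)}\leq b^{2k}$ points, so by \eqref{eq:m},
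\[
\|h_a^\omega\|_\infty\leq\kappa:=\frac{b^k\tau}{\sqrt m}\leq\frac{\eta\tau}{2d}.
\]
By Lemma~\ref{lem:block}, there is a model $P^\omega$ in which block $a$ has the factor $q^{-k}(1+h_a^\omega)$ for every $a$. By the Gilbert--Varshamov bound, there is a set $\Omega$ of sign arrays with $\log|\Omega|\geq M/8$, any two of which differ in at least $M/4$ places.

\emph{Separation of the interventional laws.} Under the intervention, the groups have the joint density $F_\omega=\prod_a(1+h_a^\omega)$. Under the uniform law and given the inputs, the variables $h_a^\omega$ are independent and centered. Their products over distinct sets of blocks are therefore orthogonal.

Let $\nu_a\leq\kappa^2$ be the conditional variance of $h_a^\omega$ given the inputs. Within a group, $\sum_a\nu_a\leq d\kappa^2\leq\tau^2$, so $\prod_a(1+\nu_a)\leq1+e^{\tau^2}\sum_a\nu_a$. The groups are independent and $\sum_{a\leq m}\E\nu_a=\tau^2$. It follows that $\|F_\omega\|_2^2\leq\exp(\tau^2e^{\tau^2})$, and
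\begin{equation}\label{eq:rem}
\Big\|F_\omega-1-\sum_ah_a^\omega\Big\|_2^2=\|F_\omega\|_2^2-1-\tau^2\leq4\tau^4 .
\end{equation}

For distinct $\omega,\omega'\in\Omega$, let $W=\sum_a(h_a^\omega-h_a^{\omega'})$. By orthogonality, $\|W\|_2^2\geq(4\tau^2/M)(M/4)=\tau^2$. Moreover $W$ is a sum over the groups of independent centered variables, each bounded by $2d\kappa\leq\tau$. Thus
\[
\|W\|_4^4\leq3\|W\|_2^4+\tau^2\|W\|_2^2\leq4\|W\|_2^4 .
\]
H\"older's inequality gives $\|W\|_1\geq\|W\|_2^3/\|W\|_4^2\geq\tau/2$. Together with \eqref{eq:rem}, this shows that the total variation distance between the two interventional laws is
\[
\tfrac12\|F_\omega-F_{\omega'}\|_1\geq\frac\tau4-2\tau^2>\frac\tau8=2\eps .
\]

\emph{Closeness of the observed laws.} Let $P^0$ be the observed law when all the blocks are uniform. The factors of $P^\omega$ and $P^0$ coincide when the inputs are $0$, so only the event $\{R_\ell=1\}$ contributes to their divergence. Using $(1+t)\log(1+t)\leq t+t^2$, we get
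\[
\KL(P^\omega\|P^0)=\alpha^\ell\,\KL(P^\omega_x\|P^0_x)\leq\alpha^\ell\sum_a\|h_a^\omega\|_2^2=\alpha^\ell\tau^2 .
\]
The equality also shows that Theorem~\ref{th:dpi} is sharp.

An estimator with error at most $\eps$ recovers $\omega\in\Omega$. If it does so with probability at least $2/3$ for every $\omega$, Fano's inequality requires
\[
N\alpha^\ell\tau^2+\log2\geq\tfrac23\log|\Omega|\geq M/12 .
\]
By \eqref{eq:m}, $\log2\leq M/24$. Since $M\geq nb^k/(8k)$ and $\tau=16\eps$, we obtain
\[
N\geq\frac{n\,b^k}{49152\,k\,\alpha^\ell\eps^2}.\qedhere
\]
\end{proof}

\end{document}
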